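\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\Ag}{\mathcal A^{\rm gen}}
\newcommand{\Ad}{\mathcal A^{\rm dis}}
\newcommand{\Lg}{\mathcal L^{\rm gen}}
\newcommand{\Ld}{\mathcal L^{\rm dis}}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{The Price of the Conditional Likelihood\\ in Cox Process Classification}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent When two classes of Cox processes are driven by an observed covariate process, the posterior probability is logistic, and a classifier can be learned from the conditional likelihood of the labels. This article determines what is lost by doing so when the baseline intensity is unspecified. For every law of the covariate and every sample size, we find up to constants the minimax logit risk of discriminative procedures and that of all procedures. The two can have different exponents. With proportional intensities and a Brownian covariate in dimension $d$, the excess probabilities of error are $n^{-1/(d+4)}$ and $n^{-1/(d+2)}$. This gap is the largest possible, and a polynomial gap persists at every level of smoothness of the baseline. The main tool is a geometric theorem, which implies that projection estimators are minimax, up to a universal constant, on every linear image of a cube.
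\end{abstract}

\section{Introduction}
\subsection{Generative and discriminative learning of Cox processes}

A label $Y\in\{-1,1\}$ is to be predicted from an input, with the help of $n$ independent labeled examples. Given a model for the input in each class, there are two ways to proceed. A generative procedure estimates the two class distributions and applies the Bayes formula. A discriminative procedure keeps from the model only the form of the posterior probability, and fits it to the labels. For two Gaussian classes, \citet{Ef75} showed that the second choice costs a constant factor in efficiency. The effect of the dimension was studied by \citet{NgJo02} and \citet{Zh23}.
\medskip

Both approaches are used when the inputs are trajectories. Plug-in rules have been analyzed for diffusions \citep{GaGeMa20,El26} and for Poisson processes \citep{Ch17,Pa23}. For Cox processes driven by a covariate process, \citet{BiCaPa15} proved that the posterior probability is a logistic function of two integrals along the path. They deduced that minimizing the empirical logit risk amounts to maximizing the conditional likelihood, and obtained a rate of convergence for this discriminative method. Their work leaves open whether the conditional likelihood retains the information that matters for classification.
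\medskip

An example shows why it may not. Patients visit a hospital at a rate which is an unknown function of a continuously recorded marker, and a disease doubles this rate. Given the marker path of a new patient, the Bayes rule compares the number of visits with the integral of the baseline rate along that path. It does not use the dates of the visits, so these dates do not appear in the conditional likelihood. Yet the dates in the training sample tell us at which marker values the visits took place, and this is direct information on the baseline rate.
\medskip

We measure the value of this information for an arbitrary covariate process, and find that it can change the exponent of the minimax rate. That integration along a random path has a smoothing effect is well known in stochastic analysis \citep{Da07,CaGu16}. In statistics, the closest work is that of \citet{WaRu15}, who study regression on such path integrals over a reproducing kernel Hilbert space, under an assumed decay of eigenvalues. The estimation of the intensity itself in the presence of time-dependent covariates is treated by \citet{NiLi95} and \citet{Le21}. Our general theorems make no assumption on the spectrum, on the covariate, or on the smoothness of the baseline.

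\subsection{Classification strategies}

Let $Z=(Z_t)_{t\in[0,1]}$ be a jointly measurable process with values in a measurable space $S$, and let $P_Z$ be its law. Time may be one of the coordinates of $Z_t$. For a function $a$ on $S$ and a path $z$, put
$$Ka(z)=\int_0^1a(z_t)\,\dd t,$$
and let $\nu$ be the probability measure on $S$ defined by $\int a\,\dd\nu=\E Ka(Z)$. Then $K$ is a contraction from $\LL^2(\nu)$ to $\LL^2(P_Z)$. Both norms are written $\|\cdot\|$, and $\|\cdot\|_q$ is the norm of $\LL^q(P_Z)$.
\medskip

Fix $D\ge2$ and a convex class $\mathcal B$ of measurable functions $b:S\to[-\ln D,\ln D]$ which contains a nonzero constant $b_0$. The parameters are a measurable baseline $\lambda:S\to[1/D,D]$, a log-ratio $b\in\mathcal B$, and a number $c\in[-D,D]$. Write $\sigma(t)=1/(1+e^{-t})$. The label $Y$ is independent of $Z$ and equals $\pm1$ with probability $p_\pm=\sigma(\pm c)$. Given $Z$ and $Y=\pm1$, the counting process $X$ is Poisson with intensity $\lambda_\pm(Z_t)$, where
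$$\lambda_-=\lambda\qquad\mbox{and}\qquad\lambda_+=e^b\lambda.$$
Let $\mathcal M$ be the resulting set of laws of $(X,Z,Y)$, and let $N$ be the number of jumps of $X$. This is the model of \citet{BiCaPa15}, except that we do not stop the path after a fixed number of jumps. We call it \emph{proportional} when all elements of $\mathcal B$ are constant.
\medskip

As in Theorem 2.1 of that paper, the Poisson likelihood formula gives $\mathbb P(Y=1\,|\,X,Z)=\sigma(f^\star(X,Z))$, with log-odds
\begin{equation}\label{odds}
f^\star(x,z)=\theta(z)+\int_0^1b(z_t)\,\dd x_t,\qquad\theta=c+K\big[(1-e^b)\lambda\big].
\end{equation}
A real function $f$ of $(x,z)$ has logit risk and probability of error
$$A(f)=\E\ln\big(1+e^{-Yf(X,Z)}\big),\qquad L(f)=\mathbb P\big({\rm sign}\,f(X,Z)\ne Y\big),$$
where the sign takes the values $\pm1$. Their minima $A^\star$ and $L^\star$ are attained at $f^\star$. A procedure is a function $\hat f$ built from $n$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$. The best performance of procedures which may use the whole model is
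$$\Ag_n=\inf_{\hat f}\sup_{\mathcal M}\E\big[A(\hat f)-A^\star\big],\qquad\Lg_n=\inf_{\hat f}\sup_{\mathcal M}\E\big[L(\hat f)-L^\star\big].$$

To define discriminative learning we follow \citet{Mi05}. Let $\mathcal M^\otimes\supset\mathcal M$ be the set of laws obtained by drawing $(X,Z)$ from one element of $\mathcal M$, and then $Y$ from the posterior of another. In this decoupled model, the conditional likelihood is the likelihood of $f^\star$. We define $\Ad_n$ and $\Ld_n$ as above, with $\mathcal M^\otimes$ in place of $\mathcal M$. These are the best guarantees available without using the link between $f^\star$ and the law of the inputs. The oracle inequality of \citet{BiCaPa15}, for instance, does not use this link.
\medskip

In the proportional model there is a second definition, which does not enlarge $\mathcal M$. There $f^\star=\theta(Z)+bN$, so the conditional likelihood depends on the sample only through the triplets $(N_i,Z_i,Y_i)$. A procedure which depends only on these triplets is called \emph{count-based}. This covers conditional maximum likelihood with any penalty or prior, and the minimization of any other margin loss over functions $\theta(Z)+bN$. The two definitions will lead to the same rates.

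\begin{rem}
The law $P_Z$ is arbitrary but fixed, and procedures may depend on it. The procedures behind the two general theorems are not claimed to be computationally efficient.
\end{rem}

We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. Unless otherwise stated, $C$ depends only on $D$ and $b_0$, and not on $n$, $S$, $P_Z$ or $\mathcal B$. The results are stated in Section 2 and proved in Section 3. The Appendix gathers elementary bounds for the model and some standard tools.

\section{Results}

We need two measures of the size of a bounded convex subset $\mathcal C$ of a Hilbert space. Its Kolmogorov widths are
$$d_k(\mathcal C)=\inf_{\dim E\le k}\ \sup_{u\in\mathcal C}{\rm dist}(u,E),\qquad k\ge0.$$
Let $M(\delta)$ be the largest number of points of $\mathcal C$ at mutual distances $>\delta/2$ in a closed ball of radius $\delta$ centered in $\mathcal C$. The rate of \citet{LC73} and \citet{Bi83} is
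$$r_n(\mathcal C)=\sup\big\{\delta^2:\ \ln M(\delta)\ge n\delta^2\big\},\qquad\sup\emptyset=0.$$
We regard $\mathcal B$ as a subset of $\LL^2(\nu)$. In the proportional model, $r_n(\mathcal B)\lesssim1/n$. Finally, put
$$\Theta=\{Ka:\ |a|\le1\}\subset\LL^2(P_Z),\qquad\rho_n=\min_{k\ge0}\Big\{d_k(\Theta)^2+\frac kn\Big\}.$$
Since $d_0(\Theta)=1$, we have $\rho_n\ge1/n$. Our first result gives the discriminative rate.

\begin{theo}\label{dis}
For every law $P_Z$ and every $n\ge1$,
$$\Ad_n\asymp r_n(\mathcal B)+\rho_n.$$
The upper bound is attained by maximizing the conditional likelihood over a finite set of functions. In the proportional model, the minimax excess logit risk over $\mathcal M$ of count-based procedures is also of order $\rho_n$.
\end{theo}

The difficult part is the lower bound. For a general convex set, large widths do not make estimation hard, as the $\ell^1$ ball shows. But $\Theta$ is a linear image of a cube, that is, a zonoid, and for such sets we prove the following.

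\begin{theo}\label{zon}
Let $K$ be any bounded linear operator from $\LL^2(\nu)$ to a real Hilbert space, and let $\Theta=\{Ka:|a|\le1\}$. If $d_k(\Theta)>\delta>0$, then $\Theta$ contains at least $e^{k+1}$ points of norm at most $2\delta$ whose mutual distances are at least $\delta/100$.
\end{theo}

This has a consequence outside our model. Suppose that $\theta\in\Theta$ is observed in Gaussian white noise of variance $1/n$. Projection estimators attain the squared risk $\rho_n$. By Theorem \ref{zon} and Fano's inequality, used as in Section \ref{pdis}, no estimator does better than a universal constant times $\rho_n$. For hyperrectangles this is due to \citet{DoLiMa90}. For their linear images, the general theory of \citet{JuNe18} shows that linear estimators are optimal within a factor logarithmic in the dimension, a factor which would be infinite here. Comparisons between widths and global covering numbers are classical \citep[see][]{Pi89}. What matters in Theorem \ref{zon} is that the points lie in a ball of radius comparable to their separation, with no regularity assumed on the sequence $d_k(\Theta)$.
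\medskip

We now turn to unrestricted procedures. Let $\mathcal V_n$ be the class of measurable maps $v$ from $S$ to a separable Hilbert space, with norm $|\cdot|$, such that
$$|v|\le1\qquad\mbox{and}\qquad\int\langle u,v\rangle^2\,\dd\nu\le\frac{|u|^2}n\quad\mbox{for all }u.$$
For $q\in\{1,2\}$, define
$$\gamma_{n,q}=\sup_{v\in\mathcal V_n}\Big(\E\Big|\int_0^1v(Z_t)\,\dd t\Big|^q\Big)^{1/q}.$$
This measures how well a map of $S$ spread over at least $n$ directions can resist averaging along the covariate path. A constant $v$ shows that $\gamma_{n,q}\ge n^{-1/2}$.

\begin{theo}\label{gen}
For every law $P_Z$ and every $n\ge1$,
$$\Ag_n\asymp r_n(\mathcal B)+\gamma_{n,2}^2\qquad\mbox{and}\qquad\gamma_{n,1}\lesssim\Lg_n\lesssim\gamma_{n,1}+\sqrt{r_n(\mathcal B)}.$$
In particular, $\Lg_n\asymp\gamma_{n,1}$ in the proportional model.
\end{theo}

The term $r_n(\mathcal B)$ is the same in Theorems \ref{dis} and \ref{gen}. Thus the conditional likelihood loses at most a constant on the stochastic integral in \eqref{odds}, and its whole price is the replacement of $\gamma_{n,2}^2$ by $\rho_n$. There is no price if $Z$ is constant in time, because the counts are then sufficient. The situation changes when the covariate moves.

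\begin{pro}\label{spec}
Assume that $K$ is compact and of infinite rank. Let $s_1\ge s_2\ge\cdots$ be its singular values, with orthonormal singular functions $e_j\in\LL^2(\nu)$.
\begin{itemize}
\item[$(i)$] If $\rho_n={\rm O}(n^{-a})$ for some $a>0$, then $\liminf_n\gamma_{n,2}^2/\rho_n=0$.
\item[$(ii)$] If $\sum_{j\le k}e_j^2\le Bk$ for all $k$, then, for all $n,k\ge1$,
$$\frac1{Bn}\sum_{j\le n}s_j^2\le\gamma_{n,2}^2\le\frac1n\sum_{j\le n}s_j^2,\qquad\frac{s_{2k}^2}{\pi B}\le d_k(\Theta)^2\le s_{k+1}^2.$$
\end{itemize}
\end{pro}

Under $(i)$, discriminative learning is therefore never rate-optimal in the proportional model. To obtain explicit exponents, we consider the following covariates.
\medskip

\noindent\textbf{Assumption $\mathbf A$.} The process $V$ is defined on the torus $\mathbb T^d=(\R/\mathbb Z)^d$ by $V_t=U+W_t$, where $U$ is uniform and independent of $W$, and
$$\E e^{2\pi i\mathbf k\cdot(W_t-W_s)}=\varphi_{\mathbf k}(t-s),\qquad\varphi_{\mathbf k}(u)=\exp\big(-\varsigma|\mathbf k|^\alpha|u|^{\alpha H}\big),$$
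for all $\mathbf k\in\mathbb Z^d$ and some positive $\varsigma,\alpha,H$.
\medskip

This covers Brownian motion ($H=1/2$), fractional Brownian motion of Hurst index $H$, and isotropic $\alpha$-stable L\'evy processes ($H=1/\alpha$). Under Assumption $\mathbf A$, constants may also depend on $d,\varsigma,\alpha,H$, and on the index $\beta$ below.
\medskip

Take first $Z_t=V_t$. The $e_j$ are then the trigonometric functions, and the eigenvalue of $K^*K$ at frequency $\mathbf k$ is $\iint\varphi_{\mathbf k}(t-s)\dd s\,\dd t\asymp(1+|\mathbf k|)^{-1/H}$. So $s_j^2\asymp j^{-1/(Hd)}$, and in the proportional model
$$\Ad_n\asymp n^{-\frac1{1+Hd}},\qquad\Ag_n\asymp\begin{cases}1/n&\mbox{if }Hd<1,\\ \ln(n+1)/n&\mbox{if }Hd=1,\\ n^{-1/(Hd)}&\mbox{if }Hd>1.\end{cases}$$
For a scalar Brownian marker, the parametric rate $1/n$ is attainable, whereas the conditional likelihood cannot do better than $n^{-2/3}$.
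\medskip

Take next $Z_t=(t,V_t)$, so that the intensities depend on time, as in \citet{BiCaPa15}. To see that the gap is not caused by the roughness of $\lambda$, we also allow a Sobolev constraint. For $\beta\ge0$ and a function $a$ on $[0,1]\times\mathbb T^d$ with Fourier coefficients $\hat a(\omega,\mathbf k)$, let
$$\|a\|_{(\beta)}^2=\sum_{\omega\in\mathbb Z,\ \mathbf k\in\mathbb Z^d}\big(1+|\omega|+|\mathbf k|^{1/H}\big)^{2\beta}|\hat a(\omega,\mathbf k)|^2.$$

\begin{theo}\label{rates}
Let Assumption $\mathbf A$ hold, and let $Z_t=(t,V_t)$. Consider the proportional model with the additional constraint $\|\lambda\|_{(\beta)}\le D$, which is void for $\beta=0$. Then
$$\Ag_n\asymp(\Lg_n)^2\asymp n^{-\frac{2\beta+1}{2\beta+1+Hd}},\qquad\Ad_n\asymp(\Ld_n)^2\asymp n^{-\frac{2\beta+1}{2\beta+2+Hd}}.$$
The discriminative rates are also the minimax rates of count-based procedures in the model itself.
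\end{theo}

The optimal generative procedure is simple here: estimate the two intensities by truncated Fourier series, and integrate them along the new covariate path. The rates in the abstract correspond to $H=1/2$ and $\beta=0$. Our last result limits the size of such gaps.

\begin{pro}\label{max}
For all $m,n\ge1$,
$$\Ad_n\lesssim\Ag_m+\frac mn.$$
The same holds for any classification model in which the functions $\mathbb P(Y=y)\times($density of the input given $Y=y)$, with respect to a fixed probability measure, take their values in $[1/D,D]$.
\end{pro}

A generative rate $n^{-a}$ thus implies a discriminative rate $n^{-a/(1+a)}$ or better. Theorem \ref{rates} with $\beta=0$ and $Hd=1/a-1$ attains this bound for every $a\in(0,1)$. In these Cox models, reaching the excess logit risk $\e$ from the conditional likelihood takes of the order of $1/\e$ times more observations than necessary.

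\section{Proofs}

For $f=\theta(z)+\int b(z_t)\dd x_t$, and $f'$ of the same form, we write
$$\Delta(f,f')^2=\|\theta-\theta'\|^2+\|b-b'\|^2.$$
Let $R=D+D^2$, and let $\mathcal F$ be the set of such functions with $\theta\in R\Theta$ and $b\in\mathcal B$. It contains all the log-odds \eqref{odds}. Divergence means Kullback--Leibler divergence, and $t_-=\max(-t,0)$.

\subsection{Proof of Theorem \ref{dis}}\label{pdis}

Fix a law in $\mathcal M^\otimes$. For $f\in\mathcal F$, let $U_f$ be the difference between the logit losses of $f$ and $f^\star$ at $(X,Z,Y)$. We have $|U_f|\le|f-f^\star|\lesssim1+N$. Lemma \ref{basic} therefore gives
\begin{equation}\label{contrast}
\E U_f\asymp\Delta(f,f^\star)^2\qquad\mbox{and}\qquad\E\big[U_f^2e^{|U_f|}\big]\lesssim\Delta(f,f^\star)^2.
\end{equation}
By Lemma \ref{net}, the maximizer $\hat f$ of the conditional likelihood over a suitable finite subset of $\mathcal F$ satisfies
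$$\E\big[A(\hat f)-A^\star\big]\lesssim\E\Delta(\hat f,f^\star)^2\lesssim r_n(R\Theta)+r_n(\mathcal B)+\frac1n\lesssim\rho_n+r_n(\mathcal B).$$
In the proportional model this procedure is count-based. The upper bounds follow.
\medskip

For the lower bound, put $\delta^2=\rho_n/2$ and $k=\lceil n\delta^2\rceil-1$. Then $d_k(\Theta)^2\ge\rho_n-k/n>\delta^2$. Theorem \ref{zon} provides functions $a_1,\dots,a_J$ bounded by $1$, with $J\ge3$ and $\ln J\ge n\delta^2$, such that
$$\delta/100\le\|K(a_i-a_j)\|\le4\delta,\qquad i\ne j.$$
Consider the parameters $(1+\e a_i,b_0,0)$, where $\e\le1/2$. Their log-odds are at mutual distances $\Delta\gtrsim\e\delta$. Attach these log-odds to one fixed input law, which gives $J$ elements of $\mathcal M^\otimes$. By Lemma \ref{kl}, the divergences between the corresponding samples are at most $Cn\e^2\delta^2$. This is less than $(\ln J)/10$ if $\e$ is a small enough constant, and Lemma \ref{fano} yields $\Ad_n\gtrsim\rho_n$. Lemma \ref{kl} gives the same bound on the divergences between the laws of the triplets $(N_i,Z_i,Y_i)$ in $\mathcal M$. This settles the case of count-based procedures.
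\medskip

Since $\Ad_n\ge\Ag_n$ and $\rho_n\ge1/n$, it remains to prove that
\begin{equation}\label{ratio}
\Ag_n\gtrsim r_n(\mathcal B)\qquad\mbox{whenever }r_n(\mathcal B)>1/n.
\end{equation}
Take any $\delta$ with $\ln M(\delta)\ge n\delta^2\ge1$. There are points $b_1,\dots,b_J$ of $\mathcal B$, with $\ln J\ge n\delta^2$, which are $\delta/2$-separated and within distance $\delta$ of some $\bar b\in\mathcal B$. The parameters $(1,\bar b+\e(b_i-\bar b),0)$ are admissible by convexity. Their log-odds are $\e\delta/2$-separated, and the divergences between the samples are at most $Cn\e^2\delta^2$. Lemma \ref{fano} gives $\Ag_n\gtrsim\delta^2$, hence \eqref{ratio}. $\Box$

\subsection{Proof of Theorem \ref{zon}}

By scaling we may take $\delta=2$. The set $\Theta$ is bounded, convex and symmetric. We write $[u_1,\dots,u_m]$ for the $m$-dimensional volume of the parallelepiped spanned by $u_1,\dots,u_m$, equal to $1$ if $m=0$.
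\medskip

\noindent\emph{Step 1: reduction.} Suppose that $\Theta$ contains an infinite $1/2$-separated sequence $(\theta_i)$. We may assume that it converges weakly. The points $(\theta_{2i}-\theta_{2i+1})/2$ belong to $\Theta$, have norm at least $1/4$, and tend weakly to $0$. Shrink them to norm $1/4$, and extract a subsequence whose inner products are at most $1/32$. This gives infinitely many points at mutual distances at least $1/4$, and we are done.

Otherwise $\Theta$ lies within distance $1/2$ of a subspace of some finite dimension $J$. Take $m\ge2J$ points of $\Theta$. The operator having them as columns has singular values at most $\|K\|\sqrt m$, and the squares of all but the $J$ largest sum to at most $m/4$. By the arithmetic-geometric mean inequality, the points span a volume at most $(\|K\|\sqrt m)^J2^{-(m-J)/2}$. Hence
$$\Omega=\sup\big\{[\theta_1,\dots,\theta_m]:\ m\ge0,\ \theta_i\in\Theta\big\}\in[1,\infty).$$

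\noindent\emph{Step 2: choice of a subspace.} Choose $m$ and $\theta_i=Ka_i$, with $|a_i|\le1$, such that $[\theta_1,\dots,\theta_m]\ge\Omega/2$. Let $E$ be the span of these points. Adding a point $\theta$ multiplies the volume by ${\rm dist}(\theta,E)$, so
\begin{equation}\label{near}
{\rm dist}(\theta,E)\le2\qquad\mbox{for all }\theta\in\Theta.
\end{equation}
As $d_k(\Theta)>2$, this forces $m\ge k+1$.

Let $T:\R^m\to E$ have columns $\theta_i$ and singular values $t_1,\dots,t_m$. The determinant of $I+T^*T$ is the sum of the $2^m$ principal minors of $T^*T$, each of which is at most $\Omega^2$. Therefore
$$\prod_{i=1}^m(1+t_i^{-2})=\frac{\det(I+T^*T)}{\det(T^*T)}\le2^{m+2}\le8^m.$$
In particular, the product of any subfamily of the $t_i^2$ is at least $8^{-m}$. Let $F\subset E$ be a subspace of dimension $j\ge1$, and let $P_F$ be the orthogonal projection onto $F$. By eigenvalue interlacing, the compression of $TT^*$ to $F$ has determinant at least $8^{-m}$. The Cauchy--Binet formula writes this determinant as a sum of at most $2^m$ squared volumes. So there are indices $i_1,\dots,i_j$ such that
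\begin{equation}\label{minor}
[P_F\theta_{i_1},\dots,P_F\theta_{i_j}]\ge4^{-m}.
\end{equation}

\noindent\emph{Step 3: all projections are large.} Let $\Theta'=P_E\Theta$, and let $\mathbb B$ be the unit ball of $E$. There is $h\in\LL^2(\nu;E)$ such that $P_EKa=\int ah\,\dd\nu$. The integral form of the Cauchy--Binet formula reads
$$\det\big(P_F\theta_{i_r}\big)_{r\le j}=\frac1{j!}\int\det\big(P_Fh(x_s)\big)_{s\le j}\,\det\big(a_{i_r}(x_s)\big)_{r,s\le j}\,\dd\nu^{\otimes j}.$$
The last determinant is at most $j^{j/2}$ in absolute value, by Hadamard's inequality. Formula \eqref{steiner}, applied in $F$ with $\mathcal C=\{0\}$, and \eqref{minor} now give
$$\vol_j(P_F\Theta')\ge2^jj^{-j/2}4^{-m}.$$
The unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$, and $2\sqrt{2\pi e}<9$. Consequently,
\begin{equation}\label{proj}
\vol_j(P_F\mathbb B)\le9^m\vol_j(P_F\Theta')
\end{equation}
for every subspace $F\subset E$, the case $j=0$ being trivial.
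\medskip

\noindent\emph{Step 4: localization.} Write \eqref{steiner} for $\mathcal C=\mathbb B$ and for $\mathcal C=\Theta'$, and compare the integrands by \eqref{proj}. We obtain
$$\vol_m(\Theta'+\mathbb B)\le9^m\vol_m(2\Theta')=18^m\vol_m(\Theta').$$
By symmetry and the Brunn--Minkowski inequality, $\vol_m(\Theta'\cap(y+\mathbb B))$ is largest at $y=0$. Integrating over $y\in\Theta'+\mathbb B$ gives
$$\vol_m(\Theta')\,\vol_m(\mathbb B)\le\vol_m(\Theta'+\mathbb B)\,\vol_m(\Theta'\cap\mathbb B).$$
Hence $\vol_m(\Theta'\cap\mathbb B)\ge18^{-m}\vol_m(\mathbb B)$. A maximal $1/50$-separated subset of $\Theta'\cap\mathbb B$ therefore has at least $(50/18)^m\ge e^{k+1}$ points. Lift each of them to a point of $\Theta$. Distances do not decrease, and by \eqref{near} the norms are at most $\sqrt5$. Since $\delta=2$, this proves the theorem. $\Box$

\subsection{Proof of Theorem \ref{gen}}\label{pgen}

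We first replace integration along the path by integration against a square integrable kernel.

\begin{lem}\label{kernel}
For $q\in\{1,2\}$, there is a function $(z,x)\mapsto\ell_z(x)$ in $\LL^2(P_Z\otimes\nu)$ such that, whenever $|a|\le1$,
$$\Psi(\ell,a):=\E\Big|Ka(Z)-\int a\,\ell_Z\,\dd\nu\Big|^q+\E\Big(\frac{\|\ell_Z\|}{\sqrt n}\Big)^q\le2\gamma_{n,q}^q.$$
\end{lem}

\noindent{\sc Proof} -- Let $\ell$ range over the ball of radius $\sqrt n$ in $\LL^2(P_Z\otimes\nu)$, which is weakly compact. The function $\Psi(\cdot,a)$ is convex and continuous, hence weakly lower semicontinuous. By the minimax theorem of \citet{Fa53}, it is enough to treat a finite mixture. So take functions $a_j$ bounded by $1$ and probability weights $\pi_j$. We must find $\ell$ in the ball with $\sum_j\pi_j\Psi(\ell,a_j)\le2\gamma_{n,q}^q$.

Let $w=(\sqrt{\pi_j}\,a_j)_j$, $\Sigma=\int ww^\top\dd\nu$ and $G=(I+n\Sigma)^{-1}$. Put
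$$\ell_z(x)=n\,w(x)^\top G\,Kw(z)\qquad\mbox{and}\qquad v=G^{1/2}w.$$
Then $v\in\mathcal V_n$, because $|v|\le|w|\le1$ and $G^{1/2}\Sigma G^{1/2}\le I/n$. Also $Kw(z)-\int w\ell_z\,\dd\nu=GKw(z)$. Therefore
\begin{align*}
\sum_j\pi_j\Big(Ka_j(z)-\int a_j\ell_z\,\dd\nu\Big)^2+\frac{\|\ell_z\|^2}n&=Kw(z)^\top G(I+n\Sigma)G\,Kw(z)\\&=|Kv(z)|^2.
\end{align*}
As $|Kv|\le1$, the kernel lies in the ball. Each term on the left is at most $|Kv(z)|^2$. Raise these two inequalities to the power $q/2$, use Jensen's inequality in $j$, and integrate over $z$. $\Box$
\medskip

\noindent\emph{Upper bounds.} Denote the true parameters by $(\lambda,b^\star,c^\star)$, and write $\theta^\star$ for the function in \eqref{odds}. With $\bar Y=\mathbf 1_{[Y=1]}$, consider the contrast
$$\big(\bar Y-\sigma(c)\big)^2+\int_0^1\big(\bar Y-\sigma(b(Z_t)+c)\big)^2\dd X_t,$$
and let $U_{b,c}$ be its value at $(b,c)$ minus its value at $(b^\star,c^\star)$. Put $\bar\lambda=p_+\lambda_++p_-\lambda_-$. Since $Y$ is independent of $Z$ and $p_+\lambda_+=\sigma(b^\star+c^\star)\bar\lambda$,
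\begin{align*}
\E U_{b,c}&=\big(\sigma(c)-\sigma(c^\star)\big)^2+\int\big(\sigma(b+c)-\sigma(b^\star+c^\star)\big)^2\bar\lambda\,\dd\nu\\&\asymp|c-c^\star|^2+\|b-b^\star\|^2.
\end{align*}
Moreover, $|U_{b,c}|$ is bounded both by $1+N$ and by $(1+N)|c-c^\star|+\int|b-b^\star|(Z_t)\dd X_t$. In view of Lemma \ref{basic}$(i)$, Lemma \ref{net} applies on $\mathcal B\times[-D,D]$. It gives estimates in this set with
\begin{equation}\label{bhat}
\E\big[\|\hat b-b^\star\|^2+|\hat c-c^\star|^2\big]\lesssim r_n(\mathcal B)+1/n.
\end{equation}
Given a kernel $\ell$, define
$$\hat m_\pm(z)=\frac1n\sum_{i=1}^n\mathbf 1_{[Y_i=\pm1]}\int_0^1\ell_z(Z_{i,t})\,\dd X_{i,t},\qquad\hat\theta=\hat c+\frac{\hat m_-}{\sigma(-\hat c)}-\frac{\hat m_+}{\sigma(\hat c)}.$$
The variable $\hat m_\pm(z)$ has mean $p_\pm\int\lambda_\pm\ell_z\,\dd\nu$. By Lemma \ref{basic}$(i)$, its variance is at most $C\|\ell_z\|^2/n$. Since $|\hat\theta-\theta^\star|\lesssim|\hat c-c^\star|+\sum_\pm|\hat m_\pm-p_\pm K\lambda_\pm|$, we get
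\begin{equation}\label{thetahat}
\E\|\hat\theta-\theta^\star\|_q^q\lesssim\E|\hat c-c^\star|^q+\sum_\pm\Psi(\ell,\lambda_\pm/D^2).
\end{equation}
Take $\ell$ from Lemma \ref{kernel} and $\hat f=\hat\theta(z)+\int\hat b(z_t)\dd x_t$. The two upper bounds follow from \eqref{bhat}, \eqref{thetahat} and Lemma \ref{basic}$(ii)$, with $q=2$ and $q=1$ respectively.
\medskip

\noindent\emph{Lower bounds.} We use a bounded function of a Gaussian field as a prior. Its nonlinear part will be controlled by the supremum $\gamma=\gamma_{n,q}$ itself, a device borrowed from proofs of Grothendieck's inequality \citep[see][]{Pi12}.

The class $\mathcal V_n$ is stable under orthogonal projections, so there is $v\in\mathcal V_n$, with values in some $\R^m$, such that $\|Kv\|_q\ge\gamma/2$. Let $\xi$ be a standard Gaussian vector of $\R^m$. For $\e\le1/4$, consider the parameters
$$\lambda_\xi=1+\tfrac12a_\xi,\quad a_\xi=\sin\big(\e\langle\xi,v\rangle\big),\qquad b=b_0,\qquad c=e^{b_0}-1.$$
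The function $\theta$ in \eqref{odds} is then $\frac12(1-e^{b_0})Ka_\xi$. We have $\|a_\xi-a_{\xi'}\|^2\le\e^2|\xi-\xi'|^2/n$. By Lemma \ref{kl}, the hypothesis of Lemma \ref{poincare} holds if $\e$ is a small enough constant.

Write $a_\xi=\e\langle\xi,v\rangle+\tilde a_\xi$. Define a map $\tilde v$ from $S$ to the Hilbert space of square integrable $\R^m$-valued functions of $\xi$ by
$$\tilde v(x)=\tau_x(\xi)\,v(x),\qquad\tau_x(\xi)=\e^{-2}\big(1-\cos(\e\langle\xi,v(x)\rangle)\big).$$
Since $\E\tau_x^2\le\E\langle\xi,v(x)\rangle^4/4\le1$, we have $|\tilde v|\le1$. For any element $u=u(\xi)$ of that space, the Cauchy--Schwarz inequality gives
$$\int\big(\E[\tau_x\langle u,v(x)\rangle]\big)^2\nu(\dd x)\le\E\int\langle u,v\rangle^2\dd\nu\le\frac{\E|u|^2}n.$$
Thus $\tilde v\in\mathcal V_n$. Now $K\tilde a_\xi(z)$ is odd in $\xi$, and its gradient is $-\e^3K\tilde v(z)$. The Gaussian Poincar\'e inequality yields $\E|K\tilde a_\xi(z)|\le\e^3|K\tilde v(z)|$.

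Let $s(z)$ be any sign computed from the sample and from $z$. Apply Lemma \ref{poincare} to the linear function $\e\langle\xi,Kv(z)\rangle$. As $(\sqrt{2/\pi}-1/10)/2\ge1/4$,
$$\E\big(s(z)Ka_\xi(z)\big)_-\ge\frac\e4|Kv(z)|-\e^3|K\tilde v(z)|,$$
where the expectation is over $\xi$ and the sample. The left-hand side therefore has $\LL^q(P_Z)$ norm at least $(\e/8-\e^3)\gamma\ge\e\gamma/16$. By Lemma \ref{basic}$(iv)$ and Jensen's inequality, $\Lg_n\gtrsim\gamma_{n,1}$ and $\Ag_n\gtrsim\gamma_{n,2}^2$. Together with \eqref{ratio} and $\gamma_{n,2}^2\ge1/n$, this completes the proof. $\Box$

\subsection{Proof of Proposition \ref{spec}}

We use the little Grothendieck theorem \citep[Section 5]{Pi12}: a bounded operator $T$ from $\LL^\infty(\nu)$ to a real Hilbert space satisfies
\begin{equation}\label{gro}
\sum_i\|Tv_i\|^2\le\frac\pi2\,\|T\|^2\,\Big\|\sum_iv_i^2\Big\|_\infty.
\end{equation}
Note also that $|\int av\,\dd\nu|^2\le\|a\|^2/n$ for $v\in\mathcal V_n$ and $a\in\LL^2(\nu)$.
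\medskip

$(i)$ Let $v\in\mathcal V_n$ have coordinates $v_i$. Let $P$ be an orthogonal projection of $\LL^2(P_Z)$ whose range has orthonormal basis $u_1,\dots,u_k$. Then
$$\sum_i\|PKv_i\|^2=\sum_{j\le k}\Big|\int(K^*u_j)\,v\,\dd\nu\Big|^2\le\frac1n\sum_{j\le k}s_j^2.$$
Applying \eqref{gro} to $(I-P)K$ and optimizing over $P$, we find
$$\gamma_{n,2}^2\le\frac\pi2d_k(\Theta)^2+\frac1n\sum_{j\le k}s_j^2.$$
Fix an integer $J$, and take for $k$ a minimizer in the definition of $\rho_{Jn}$. All the widths are positive and $\rho_n\to0$, so $k\to\infty$ with $n$. Since $s_j\to0$, we have $\sum_{j\le k}s_j^2\le k/J$ for large $n$, and hence $\gamma_{n,2}^2\le2\rho_{Jn}$. If $\gamma_{n,2}^2\ge\e\rho_n$ for all $n$, it follows that $\rho_{Jn}\ge\e\rho_n/2$ for large $n$. By iteration, this contradicts $\rho_n={\rm O}(n^{-a})$ as soon as $J^{-a}<\e/2$.
\medskip

$(ii)$ For $v\in\mathcal V_n$, we have $\E|Kv|^2=\sum_js_j^2w_j$, where the numbers $w_j=|\int e_jv\,\dd\nu|^2$ are at most $1/n$ and sum to at most $1$. This gives the upper bound on $\gamma_{n,2}$. The choice $v=(Bn)^{-1/2}(e_1,\dots,e_n)$ gives the lower bound. The inequality $d_k(\Theta)\le s_{k+1}$ is immediate. Finally, for an orthogonal projection $P$ of rank at most $k$, \eqref{gro} gives
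$$ks_{2k}^2\le\sum_{j\le2k}\|(I-P)Ke_j\|^2\le\pi Bk\sup_{\theta\in\Theta}\|(I-P)\theta\|^2.\qquad\Box$$

\subsection{Proof of Theorem \ref{rates}}

By the last inequality of Lemma \ref{basic}, it suffices to bound the logit risks from above and the probabilities of error from below. Let $a_{\mathbf k}(t)$ be the Fourier coefficients of $a(t,\cdot)$. Assumption $\mathbf A$ implies that $\nu$ is the Lebesgue measure and that
\begin{equation}\label{fourier}
\|Ka\|^2=\sum_{\mathbf k}T_{\mathbf k}(a_{\mathbf k}),\qquad T_{\mathbf k}(u)=\int_0^1\!\!\int_0^1u(s)\overline{u(t)}\varphi_{\mathbf k}(s-t)\,\dd s\,\dd t.
\end{equation}
For $\mathbf k\ne0$, Young's inequality gives $T_{\mathbf k}(u)\lesssim|\mathbf k|^{-1/H}\|u\|^2$. Next, let $F$ be any primitive of $u$. Integrate by parts in $s$, and then in $t$ in the two boundary terms. Since $\varphi_{\mathbf k}$ is $[0,1]$-valued and monotone on each half-line,
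\begin{equation}\label{parts}
T_{\mathbf k}(u)\le2\|F\|\,\|u\|+3\big(|F(0)|+|F(1)|\big)\|F\|_\infty.
\end{equation}

\noindent\emph{Upper bounds.} For an integer $l\ge1$, let $\Pi_l$ be the projection onto the frequencies $|\omega|\le l$, $|\mathbf k|\le l^H$. Its rank is of order $l^{1+Hd}$. If $u$ has only frequencies $|\omega|>l$, its periodic primitive of mean zero satisfies $\|F\|\le\|u\|/l$ and $\|F\|_\infty\le\|u\|/\sqrt l$. Using \eqref{parts} for $|\mathbf k|\le l^H$ and Young's bound otherwise, we obtain
\begin{equation}\label{bias}
\|K(I-\Pi_l)a\|^2\lesssim l^{-1}\|(I-\Pi_l)a\|^2\le l^{-2\beta-1}\|a\|_{(\beta)}^2.
\end{equation}
In particular, $K$ is compact with $s_j^2\lesssim j^{-1/(1+Hd)}$. Summing up to the rank of $\Pi_l$, we see that the squared Hilbert--Schmidt norm of $K\Pi_l$ is at most $Cl^{Hd}$.

The function $\theta$ of \eqref{odds} lies in the convex set $\mathcal C=\{Ka:|a|\le R,\ \|a\|_{(\beta)}\le R\}$. By \eqref{bias} and Lemma \ref{net}$(iii)$, $r_n(\mathcal C)\lesssim l^{-2\beta-1}+l^{1+Hd}/n$. The count-based procedure of Section \ref{pdis}, with $\mathcal C$ in place of $R\Theta$, thus shows that
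$$\Ad_n\lesssim l^{-2\beta-1}+l^{1+Hd}/n.$$
For the generative bound, use the procedure of Section \ref{pgen} with $\ell_z=\sum_uKu(z)\,u$, where $u$ runs over a real orthonormal basis of the range of $\Pi_l$. Then $\int a\ell_z\,\dd\nu=K\Pi_la(z)$ and $\E\|\ell_Z\|^2\lesssim l^{Hd}$. By \eqref{bhat}, \eqref{thetahat} and \eqref{bias},
$$\Ag_n\lesssim l^{-2\beta-1}+l^{Hd}/n.$$
Optimizing over $l$ gives the two stated rates.
\medskip

\noindent\emph{Lower bounds.} Fix two nonzero smooth functions $\chi$ and $\zeta$, bounded by $1$ and compactly supported in $(0,1)$. We take $\zeta\ge0$, and $\chi$ antisymmetric about $1/2$ and nonnegative on $(1/2,1)$. For an integer $m\ge4$, put $l=\lceil m^{1/H}\rceil$. Divide $[0,1]\times\mathbb T^d$ into $lm^d$ cells of duration $1/l$ and side $1/m$. To the cell $I$ with corner $(i/l,j_1/m,\dots,j_d/m)$, attach
$$\psi_I(t,x)=\chi(lt-i)\prod_{r=1}^d\zeta(mx_r-j_r).$$
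A combination $a=\sum w_I\psi_I$ has zero time integral over each interval $[i/l,(i+1)/l]$. So the primitive $F$ of $a_{\mathbf k}$ with $F(0)=0$ satisfies $F(1)=0$ and $\|F\|\le\|a_{\mathbf k}\|/l$. By \eqref{parts},
\begin{equation}\label{two}
\|a\|^2\le\frac{|w|^2}{lm^d}\qquad\mbox{and}\qquad\|Ka\|^2\le\frac{2|w|^2}{l^2m^d}.
\end{equation}
The extra factor $1/l$ in the second bound is the source of the gap.

Let $\Xi(z)=\sum_I(K\psi_I(z))^2$. We claim that
\begin{equation}\label{Xi}
\E\sqrt{\Xi(Z)}\gtrsim l^{-1/2}.
\end{equation}
With $\hat\zeta$ the Fourier transform of $\zeta$, formula \eqref{fourier} gives
$$\|K\psi_I\|^2=l^{-2}m^{-2d}\sum_{\mathbf k}\Gamma\big(|\mathbf k|l^{-H}\big)\prod_{r=1}^d|\hat\zeta(k_r/m)|^2,$$
where, by the antisymmetry of $\chi$,
$$\Gamma(y)=2\int_0^{1/2}\!\!\int_0^{1/2}\chi(\tfrac12+s)\chi(\tfrac12+t)\Big[e^{-\varsigma y^\alpha|s-t|^{\alpha H}}-e^{-\varsigma y^\alpha(s+t)^{\alpha H}}\Big]\dd s\,\dd t.$$
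The function $\Gamma$ is continuous, and positive for $y>0$. The function $|\hat\zeta|$ is at least $\int\zeta(u)\sin(\pi u)\dd u>0$ on $[0,1/2]$. Keep only the $\mathbf k$ whose coordinates all lie in $[m/4,m/2]$. There are at least $(m/8)^d$ of them, and they satisfy $|\mathbf k|l^{-H}\asymp1$. Hence $\|K\psi_I\|^2\gtrsim l^{-2}m^{-d}$ and $\E\Xi\gtrsim1/l$. On the other hand, the numbers $|K\psi_I(z)|$ attached to one time interval sum to at most $1/l$, so $\Xi\le1/l$. Thus $\E\sqrt\Xi\ge\sqrt l\,\E\Xi$, and \eqref{Xi} follows.

Now let the $\xi_I$ be independent standard Gaussian variables, and take
$$\lambda_\xi=1+\e l^{-\beta}a_\xi,\quad a_\xi=\sum_I\sin(\xi_I)\psi_I,\qquad b=b_0,\qquad c=e^{b_0}-1.$$
The derivatives of $a_\xi$ of order $j$ are bounded by $C_jl^j$ in time and by $C_jm^j$ in space. Parseval's identity and H\"older's inequality give $\|a_\xi\|_{(\beta)}\lesssim l^\beta+m^{\beta/H}\lesssim l^\beta$. So $\lambda_\xi$ is admissible if $\e$ is a small enough constant. By \eqref{two} and Lemma \ref{kl}, the divergence between the data under $\xi$ and under $\xi'$ is at most
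$$\frac{Cn\e^2}{l^{2\beta+\iota}m^d}\,|\xi-\xi'|^2.$$
Here $\iota=1$ for the full sample in the model itself, and $\iota=2$ for the counts, as well as for the decoupled model with a fixed input law. Let $m\ge4$ be the smallest integer such that $l^{2\beta+\iota}m^d\ge n$. Then $l\asymp n^{1/(2\beta+\iota+Hd)}$, and Lemma \ref{poincare} applies if $\e$ is small enough.

For fixed $z$, the variable $Ka_\xi(z)$ is centered, with variance at most $\Xi(z)$. By symmetry and the inequalities of Jensen and Khintchine,
$$\E|Ka_\xi(z)|\ge\E|\sin\xi_I|\,\sqrt{\Xi(z)/2}\ge0.3\sqrt{\Xi(z)}.$$
Lemma \ref{poincare} shows that $\E(s(z)Ka_\xi(z))_-\ge0.1\sqrt{\Xi(z)}$ for every sign $s(z)$ computed from the data. Since $\theta=(1-e^{b_0})\e l^{-\beta}Ka_\xi$, Lemma \ref{basic}$(iv)$ and \eqref{Xi} bound the minimax excess probability of error from below by a constant times $l^{-\beta-1/2}$. This is the stated rate in each case. $\Box$

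\subsection{Proof of Proposition \ref{max}}

The divergence between two laws of $\mathcal M$ is bounded by a constant $C$. Suppose that the model contains $J\ge3$ log-odds which are $\e$-separated for $\Delta$, with $\ln J\ge10Cm$. Lemma \ref{fano} then gives $\e^2\le C'\Ag_m$. So for any $\e^2>C'\Ag_m$, a maximal $\e$-separated set of log-odds has cardinality $J$ with $\ln J\lesssim m$. Maximize the conditional likelihood of $n$ observations over this set. By \eqref{contrast} and Lemma \ref{net}$(i)$, the excess logit risk is at most a constant times $\e^2+m/n$, uniformly over $\mathcal M^\otimes$.

The argument uses only the bound on the divergences, \eqref{contrast}, and Lemma \ref{basic}$(iii)$. In a model with densities in $[1/D,D]$ with respect to a measure $Q$, the log-odds are uniformly bounded. These three facts then hold with $\Delta$ the $\LL^2(Q)$ distance and $Q_1=Q$, by \eqref{klb}. $\Box$

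\appendix
\section{Appendix}
\subsection{Elementary bounds for the Cox model}

Let $Q$ be the law of $(X,Z)$ when $X$ is a unit-rate Poisson process independent of $Z$, and let $Q_1$ be its restriction to $\{N\le1\}$. The path without jumps is denoted by $0$.

\begin{lem}\label{basic}
Fix a law in $\mathcal M^\otimes$, with log-odds $f^\star=\theta^\star(z)+\int b^\star(z_t)\dd x_t$.
\begin{itemize}
\item[$(i)$] For $w\in\LL^2(P_Z)$, $u\in\LL^2(\nu)$ and $C>0$, with a constant depending also on $C$,
$$\E\Big[e^{CN}\Big(|w(Z)|+\int_0^1|u(Z_t)|\dd X_t\Big)^2\Big]\lesssim\|w\|^2+\|u\|^2.$$
\item[$(ii)$] If $f=\theta(z)+\int b(z_t)\dd x_t$ with $\theta$ and $b$ square integrable, then
$$A(f)-A^\star\lesssim\Delta(f,f^\star)^2,\qquad L(f)-L^\star\lesssim\|\theta-\theta^\star\|_1+\|b-b^\star\|.$$
\item[$(iii)$] For every measurable $f$, $A(f)-A^\star\gtrsim\|\sigma(f)-\sigma(f^\star)\|^2_{\LL^2(Q_1)}$. For $f,f'\in\mathcal F$, $\|\sigma(f)-\sigma(f')\|_{\LL^2(Q_1)}\gtrsim\Delta(f,f')$.
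\item[$(iv)$] For every measurable $f$, with $s(z)={\rm sign}\,f(0,z)$,
$$L(f)-L^\star\gtrsim\|(s\theta^\star)_-\|_1,\qquad A(f)-A^\star\gtrsim\|(s\theta^\star)_-\|_2^2,$$
and $(L(f)-L^\star)^2\le2(A(f)-A^\star)$.
\end{itemize}
\end{lem}

\noindent{\sc Proof} -- In $\mathcal M$, the density of $(X,Z)$ with respect to $Q$ in class $\pm1$ is $e^{1-K\lambda_\pm(z)}\prod_i\lambda_\pm(z_{t_i})$, where the $t_i$ are the jump times. So the density of the input lies between $C_1^{-1-N}$ and $C_1^{1+N}$, with $C_1$ depending only on $D$. Under $Q$, given $N$, the unordered jump times are uniform and independent of $Z$. Together with $(\int|u|\dd X)^2\le N\int u^2\dd X$, this proves $(i)$.

Let ${\rm kl}$ be the divergence between Bernoulli laws. We have $A(f)-A^\star=\E\,{\rm kl}(\sigma(f^\star),\sigma(f))$ and
\begin{equation}\label{klb}
2\big(\sigma(t)-\sigma(t')\big)^2\le{\rm kl}\big(\sigma(t),\sigma(t')\big)\le(t-t')^2/8.
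\end{equation}
Also, $L(f)-L^\star$ is the integral of $|2\sigma(f^\star)-1|$ over the set where $f$ and $f^\star$ have different signs. On that set, the integrand is at most $2|\sigma(f)-\sigma(f^\star)|\le|f-f^\star|/2$. With the bounds on the density, these facts give $(ii)$, the first part of $(iii)$, and the last inequality of $(iv)$. The other two inequalities of $(iv)$ follow by restricting to $\{N=0\}$, where $f^\star=\theta^\star$ is bounded.

Finally, the functions of $\mathcal F$ are uniformly bounded on $\{N\le1\}$. With $w=\theta-\theta'$ and $u=b-b'$,
$$e\int(f-f')^2\dd Q_1=\|w\|^2+\E\int_0^1\big(w(Z)+u(Z_t)\big)^2\dd t\ge\tfrac13\Delta(f,f')^2.$$
This proves the second part of $(iii)$. $\Box$

\begin{lem}\label{kl}
Consider two parameters $(\lambda,b,c)$ and $(\lambda',b',c)$. The divergence between their laws in $\mathcal M$ is at most $C(\|\lambda-\lambda'\|^2+\|b-b'\|^2)$. If $b=b'=b_0$, the divergence between their laws of $(N,Z,Y)$ is at most $C\|K(\lambda-\lambda')\|^2$. So is the divergence between two elements of $\mathcal M^\otimes$ having these posteriors and a common input law.
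\end{lem}

\noindent{\sc Proof} -- For the first two statements, condition on $(Z,Y)$ and use $t\ln(t/t')-t+t'\le(t-t')^2/t'$ in the formula for the divergence between Poisson processes, or between Poisson variables. The last divergence is an excess logit risk, and Lemma \ref{basic}$(ii)$ applies. $\Box$

\subsection{Minimum contrast estimation on a net}

The next lemma is a version of the classical argument of \citet{LC73} and \citet{Bi83}. For the role of convexity, see also \citet{Ne23}.

\begin{lem}\label{net}
Let a contrast be indexed by a subset of a Hilbert space. Let $U_u$ be its value at $u$ minus its value at the true parameter $u^\star$, for one observation, and let $\Delta_u=\|u-u^\star\|$. Assume that $\E U_u\asymp\Delta_u^2$ and $\E[U_u^2e^{|U_u|}]\lesssim\Delta_u^2$. Let $\hat u$ minimize the empirical contrast of $n$ independent observations over a finite set $\mathcal N$.
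\begin{itemize}
\item[$(i)$] For some constants $\kappa,C>0$,
$$\kappa\,\E\Delta_{\hat u}^2\le C\min_{u\in\mathcal N}\Delta_u^2+\frac1n\ln\sum_{u\in\mathcal N}e^{-\kappa n\Delta_u^2}.$$
\item[$(ii)$] If the index set is a product $\mathcal C_1\times\mathcal C_2$ of bounded convex sets, there is a set $\mathcal N$, not depending on $u^\star$, for which $\E\Delta_{\hat u}^2\lesssim r_n(\mathcal C_1)+r_n(\mathcal C_2)+1/n$.
\item[$(iii)$] For every bounded convex $\mathcal C$ and every $k$, $r_n(\mathcal C)\le64d_k(\mathcal C)^2+3k/n$.
\end{itemize}
\end{lem}

\noindent{\sc Proof} -- $(i)$ For $0<t\le1$, $e^{-tU}\le1-tU+t^2U^2e^{|U|}/2$. So there are constants $t,\kappa>0$ with $\E e^{-tU_u}\le e^{-2\kappa\Delta_u^2}$. Writing $\bar U_u$ for the empirical mean,
$$\E\exp\big(\kappa n\Delta_{\hat u}^2-tn\bar U_{\hat u}\big)\le\sum_{u\in\mathcal N}e^{-\kappa n\Delta_u^2}.$$
Conclude by Jensen's inequality and $\E\bar U_{\hat u}\le\min_{\mathcal N}\E U_u$.

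$(ii)$ Take a product of two nets. The sum in $(i)$ factorizes, so it is enough to consider one factor $\mathcal C$. Let $\delta^2=r_n(\mathcal C)+1/n$, and let the net be a maximal subset of $\mathcal C$ with mutual distances $>\delta$. Shrinking toward the center of a ball shows that $M$ is nonincreasing, so $M(\delta')\le e^{n\delta^2}$ for all $\delta'\ge\delta$. A ball of $\mathcal C$ of radius $2^j\delta$ is thus covered by at most $e^{(j+1)n\delta^2}$ balls of radius $\delta/2$, and each of these contains at most one point of the net. Hence the net is finite and, as $n\delta^2\ge1$, the sum is at most
$$e^{n\delta^2}+\sum_{j\ge1}e^{n\delta^2(j+1-\kappa4^{j-1})}\le e^{Cn\delta^2}.$$

$(iii)$ If $\delta>8d_k(\mathcal C)$, a $\delta/2$-separated set projects onto a $\delta/4$-separated set in a suitable subspace of dimension at most $k$. Comparing volumes gives $M(\delta)\le9^k$. $\Box$

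\subsection{Two lower bounds}

Here ``the data'' means whatever part of the sample the procedure may use.

\begin{lem}\label{fano}
Consider $J\ge3$ laws in $\mathcal M^\otimes$ whose log-odds are $\e$-separated for $\Delta$. If the divergences between the corresponding laws of the data are at most $(\ln J)/10$, then every procedure has $\E[A(\hat f)-A^\star]\gtrsim\e^2$ under one of these laws.
\end{lem}

\noindent{\sc Proof} -- Select the posterior closest to $\sigma(\hat f)$ in $\LL^2(Q_1)$. By Fano's inequality, the selection is wrong with average probability at least $9/10-\ln2/\ln3>1/4$. When it is wrong, Lemma \ref{basic}$(iii)$ and the triangle inequality give $A(\hat f)-A^\star\gtrsim\e^2$. $\Box$

\begin{lem}\label{poincare}
Let $\xi$ be a standard Gaussian vector, and let the data have law $\mathbb P_\xi$ given $\xi$. Assume that the divergence between $\mathbb P_\xi$ and $\mathbb P_{\xi'}$ is at most $|\xi-\xi'|^2/200$. Then, for every statistic $s\in\{-1,1\}$ and every centered square integrable $F=F(\xi)$,
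$$\E(sF)_-\ge\frac12\Big(\E|F|-\frac1{10}\sqrt{\E F^2}\Big).$$
\end{lem}

\noindent{\sc Proof} -- By Pinsker's inequality, $\xi\mapsto\E[s\,|\,\xi]$ is $1/10$-Lipschitz. Its variance is at most $1/100$ by the Gaussian Poincar\'e inequality, so $\E[sF]\le\sqrt{\E F^2}/10$. It remains to note that $2(sF)_-=|F|-sF$. $\Box$

\subsection{Volumes of zonoids}

Let $E$ be a Euclidean space of dimension $m$, let $h\in\LL^1(\nu;E)$, and let $\Theta'=\{\int ah\,\dd\nu:|a|\le1\}$. For every nonempty compact convex set $\mathcal C\subset E$,
\begin{equation}\label{steiner}
\vol_m(\Theta'+\mathcal C)=\sum_{j=0}^m\frac{2^j}{j!}\int[h(x_1),\dots,h(x_j)]\ \vol_{m-j}\big(P_{\{h(x_1),\dots,h(x_j)\}^\perp}\mathcal C\big)\,\dd\nu^{\otimes j}.
\end{equation}
Here $\vol_0=1$, and the integrand is $0$ when the vectors are linearly dependent. This is the classical formula for the mixed volumes of a zonoid \citep[Section 5.3]{Sc14}. When $h$ takes finitely many values, it follows by iterating the identity $\vol_m(\mathcal C+[-u,u])=\vol_m(\mathcal C)+2|u|\vol_{m-1}(P_{u^\perp}\mathcal C)$ for the segment $[-u,u]$. The general case follows by approximation in $\LL^1(\nu;E)$.

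\begin{thebibliography}{99}
\bibitem[Biau et al.(2015)]{BiCaPa15} G. Biau, B. Cadre, and Q. Paris. Cox process functional learning. \emph{Statistical Inference for Stochastic Processes}, 18:257--277, 2015. arXiv:1410.4029.
\bibitem[Birg\'e(1983)]{Bi83} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.
\bibitem[Catellier and Gubinelli(2016)]{CaGu16} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Processes and their Applications}, 126:2323--2366, 2016.
\bibitem[Cholaquidis et al.(2017)]{Ch17} A. Cholaquidis, L. Forzani, P. Llop, and L. Moreno. On the classification problem for Poisson point processes. \emph{Journal of Multivariate Analysis}, 153:1--15, 2017.
\bibitem[Davie(2007)]{Da07} A.M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{International Mathematics Research Notices}, 2007.
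\bibitem[Donoho et al.(1990)]{DoLiMa90} D.L. Donoho, R.C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{The Annals of Statistics}, 18:1416--1437, 1990.
\bibitem[Efron(1975)]{Ef75} B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. \emph{Journal of the American Statistical Association}, 70:892--898, 1975.
\bibitem[Ella-Mintsa(2026)]{El26} E.M. Ella-Mintsa. Minimax convergence rates of a binary plug-in type classification procedure for time-homogeneous SDE paths under low-noise conditions. arXiv:2603.00827, 2026.
\bibitem[Fan(1953)]{Fa53} K. Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47, 1953.
\bibitem[Gadat et al.(2020)]{GaGeMa20} S. Gadat, S. Gerchinovitz, and C. Marteau. Optimal functional supervised classification with separation condition. \emph{Bernoulli}, 26:1797--1831, 2020.
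\bibitem[Juditsky and Nemirovski(2018)]{JuNe18} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Mathematical Statistics and Learning}, 1:171--225, 2018.
\bibitem[Le Cam(1973)]{LC73} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{The Annals of Statistics}, 1:38--53, 1973.
\bibitem[Lee et al.(2021)]{Le21} D.K.K. Lee, N. Chen, and H. Ishwaran. Boosted nonparametric hazards with time-dependent covariates. \emph{The Annals of Statistics}, 49:2101--2128, 2021.
\bibitem[Minka(2005)]{Mi05} T. Minka. Discriminative models, not discriminative training. Technical Report MSR-TR-2005-144, Microsoft Research, 2005.
\bibitem[Neykov(2023)]{Ne23} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Transactions on Information Theory}, 69:1244--1260, 2023.
\bibitem[Ng and Jordan(2002)]{NgJo02} A.Y. Ng and M.I. Jordan. On discriminative vs.\ generative classifiers: A comparison of logistic regression and naive Bayes. In \emph{Advances in Neural Information Processing Systems 14}, 2002.
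\bibitem[Nielsen and Linton(1995)]{NiLi95} J.P. Nielsen and O.B. Linton. Kernel estimation in a nonparametric marker dependent hazard model. \emph{The Annals of Statistics}, 23:1735--1748, 1995.
\bibitem[Pawlak et al.(2023)]{Pa23} M. Pawlak, M. Pabian, and D. Rzepka. Bayes risk consistency of nonparametric classification rules for spike trains data. arXiv:2308.04796, 2023.
\bibitem[Pisier(1989)]{Pi89} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem[Pisier(2012)]{Pi12} G. Pisier. Grothendieck's theorem, past and present. \emph{Bulletin of the American Mathematical Society}, 49:237--323, 2012.
\bibitem[Schneider(2014)]{Sc14} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.
\bibitem[Wang and Ruppert(2015)]{WaRu15} X. Wang and D. Ruppert. Optimal prediction in an additive functional model. \emph{Statistica Sinica}, 25:567--589, 2015.
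\bibitem[Zheng et al.(2023)]{Zh23} C. Zheng, G. Wu, F. Bao, Y. Cao, C. Li, and J. Zhu. Revisiting discriminative vs.\ generative classifiers: Theory and implications. arXiv:2302.02334, 2023.
\end{thebibliography}

\end{document}
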